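\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cube}[1]{\mathbb{F}_2^{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\SOS}{SOS}
\DeclareMathOperator{\LP}{LP}

\title{No Sum-of-Squares Proof of Subexponential Degree\\
Matches the Gilbert--Varshamov Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Whether the Gilbert--Varshamov bound is the optimal rate of binary codes is a
central open question, and Delsarte's linear program is known to be too weak to
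prove that it is. We show that the complete hierarchies which strengthen this
program share the limitation up to very high levels. For length $n$ and every
fixed relative distance $\delta\in(0,1/2)$, the value of the sum-of-squares
hierarchy exceeds the Gilbert--Varshamov bound by an exponential factor up to
level $2^{\Omega(n)}$. The same holds for the LP hierarchies for linear codes up
to level $\Omega(n)$. Both ranges are optimal up to the implied constants, which
depend on $\delta$.
\end{abstract}

\section{Introduction}

Let $A(n,d)$ be the largest size of a code $C\subset\cube{n}$ of minimum distance
at least $d$, and let $A_{\rm Lin}(n,d)$ be the largest size of a linear one.
Throughout, $\delta\in(0,1/2)$ is fixed and $d=\lfloor\delta n\rfloor$. The rate
vs.\ distance problem asks for
\[
 \mathcal R(\delta)\coloneqq\limsup_{n\to\infty}n^{-1}\log_2A(n,d).
\]
The Gilbert--Varshamov (GV) bound \cite{gilbert,varshamov} says that
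$\mathcal R(\delta)\ge1-H(\delta)$, where $H$ is the binary entropy function.
It is often conjectured to be tight.

The classical upper bounds \cite{mrrw}, among them the first LP bound
$H(1/2-\sqrt{\delta(1-\delta)})$, come from Delsarte's linear program
\cite{delsarte}. Linial and Loyfer \cite{elementary} derive that bound by
counting walks in the Hamming cube. However, the optimum of Delsarte's LP is
exponentially larger than the GV bound \cite{sam01}, so no solution of it can
prove the conjecture.

Two hierarchies strengthen the LP; both are defined in Section~\ref{sec:prelim}.
The sum-of-squares hierarchy \cite{lasserre,laurent} gives upper bounds
$\SOS_\ell(n,d)$ on $A(n,d)$, and is exact at level $\ell=A(n,d)\le2^n$. The LP
hierarchies of Coregliano, Jeronimo and Jones \cite{cjj22} and of Loyfer and
Linial \cite{ll23} give upper bounds on $A_{\rm Lin}(n,d)$, and are exact at
level $\ell=n$ \cite{cjj23}. We write $\LP_\ell(n,d)$ for the stronger of the two.
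If the GV bound is tight, then some level proves it. We ask how high that level
must be.

Define
\[
 T(\delta)\coloneqq2H(\delta)-H(3\delta/2)-(3\delta/2)\log_23 .
\]
This is the mutual information of two bits with joint law
$(1-\frac{3\delta}2,\frac\delta2,\frac\delta2,\frac\delta2)$. These bits are
dependent, so $T(\delta)>0$.

\begin{theorem}\label{thm:sos}
Fix $\delta\in(0,1/2)$ and $0\le\lambda<T(\delta)$. If $1\le\ell\le2^{\lambda n}$, then
\[
 n^{-1}\log_2\SOS_\ell(n,d)\ \ge\ 1-H(\delta)+\frac{T(\delta)-\lambda}{10}-o(1).
\]
\end{theorem}

\begin{theorem}\label{thm:lp}
For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that, for all large $n$
and all $1\le\ell\le c_\delta n$,
\[
 n^{-1}\log_2\LP_\ell(n,d)\ \ge\ 1-H(\delta)+c_\delta .
\]
\end{theorem}

Suppose that the GV bound is tight at $\delta$. Then level
$2^{(1-H(\delta)+o(1))n}$ of sum-of-squares proves this, simply by being exact,
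and Theorem~\ref{thm:sos} shows that level $2^{(T(\delta)-o(1))n}$ is necessary.
The ratio of these two exponents tends to $1$ as $\delta\to1/2$, because
$T(\delta)=1-H(\delta)-O((1-2\delta)^3)$.

The theorems concern the relaxations, and produce no new codes. Their gain over
the GV rate is small: at $\delta=0.1$ and subexponential levels,
Theorem~\ref{thm:sos} gives about $0.540$ against $0.531$. In particular, they do
not rule out that the hierarchies improve on Delsarte's LP.

Both proofs pass to a random subset of the cube that is exponentially larger than
the GV bound. By counting walks, we show that the violations of the distance
constraint in this subset are locally sparse. We then show that a hierarchy can
remove locally sparse violations much more cheaply than the greedy algorithm.

\section{Preliminaries}\label{sec:prelim}

Let $B\coloneqq\{x\in\cube n:|x|<d\}$, so that $|B|=2^{nH(\delta)-o(n)}$.
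Convolution on the cube is normalized: $(f*g)(x)\coloneqq2^{-n}\sum_yf(y)g(x+y)$.
The characters of a vector space $V$ over $\F_2$ are $\chi_\psi(x)=(-1)^{\psi(x)}$,
where $\psi$ is a linear functional. On $\cube n$ we identify functionals with
vectors. For $g:V\to\R$ put
\[
 \bias(g)\coloneqq\max_\psi\Big|\sum_{x\in V}g(x)\chi_\psi(x)\Big| .
\]

\paragraph{Sum-of-squares.}
For a graph $G$, let $\SOS_\ell(G)$ be the maximum of $\sum_vy(\{v\})$ over real
functions $y$ on the sets of at most $2\ell$ vertices, subject to
\begin{equation}\label{eq:sos}
 y(\emptyset)=1,\quad y(S)=0\text{ if $S$ contains an edge},\quad
 \big(y(I\cup J)\big)_{|I|,|J|\le\ell}\succeq0 .
\end{equation}
By weak duality, no sum-of-squares proof of degree $2\ell$, in variables that
indicate the vertices of an independent set, gives a smaller bound on its size.
Some authors also require $y\ge0$, and our solutions satisfy this too. We write
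$\SOS_\ell(n,d)$ when $G$ is the graph on $\cube n$ in which distinct $x,x'$ are
adjacent if $x+x'\in B$.

Suppose that a map from the vertices of $G'$ to those of $G$ sends distinct
non-adjacent vertices to distinct non-adjacent vertices. Then
\begin{equation}\label{eq:monotone}
 \SOS_\ell(G)\ge\SOS_\ell(G').
\end{equation}
Indeed, given a solution $y'$ for $G'$, let $y(S)$ be the sum of $y'(S')$ over all
ways $S'$ to pick one preimage of each vertex of $S$. Two preimages of the same
vertex are adjacent, so $y(I\cup J)=\sum_{I',J'}y'(I'\cup J')$, and $y$ is feasible.

\paragraph{The LP hierarchy.}
Let $f:(\cube n)^\ell\to\R$. Its \emph{partial Fourier transforms} are the sums
\[
 \sum_{Y\in(\cube n)^j}f(X,Y)\chi(Y),
\]
where $0\le j\le\ell$, $X\in(\cube n)^{\ell-j}$, and $\chi$ is a character of
$(\cube n)^j$. We call $f$ \emph{feasible} if
\begin{enumerate}
\item $f(0)=1$ and $f$ is invariant under $GL_\ell(\F_2)$;
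\item $f(X)=0$ whenever $\Span X$ contains a nonzero word of $B$;
\item all partial Fourier transforms of $f$ are non-negative.
\end{enumerate}
Then $\LP_\ell(n,d)$ is the maximum of $(\sum_Xf(X))^{1/\ell}$ over feasible $f$.
This is the hierarchy of \cite{ll23}, as formulated in \cite{cjjll}. The
hierarchy of \cite{cjj22} imposes the third condition only for $j\in\{0,\ell\}$,
so Theorem~\ref{thm:lp} applies to it as well.

\section{Feasible Solutions through Local Sparsity}\label{sec:recipes}

This section gives a general recipe for each hierarchy. Neither recipe refers to
the Hamming metric.

\subsection{Sum-of-squares}

Let $0<\eta<1/5$. A graph is \emph{$(\eta,s)$-sparse} if every set of $k$
vertices, $1\le k\le s$, spans at most $(6/5-\eta)(k-1)$ edges.

\begin{proposition}\label{prop:sparse}
Let $G$ be an $(\eta,s)$-sparse graph with $M$ vertices and at most $DM$ edges,
where $D\ge1$. If $1\le\ell\le\eta s/10$, then $\SOS_\ell(G)\ge M/(23\sqrt D)$.
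\end{proposition}

For comparison, the greedy algorithm guarantees an independent set of size
$\Omega(M/D)$.

\begin{proof}
Take a prime $q$ with $\sqrt{2D}\le q\le2\sqrt{2D}$, and orient the edges
arbitrarily. Split the edges leaving each vertex $v$ into
$m_v=\lceil\deg^+(v)/q\rceil$ groups of size at most $q$. Give the edges of each
group distinct slopes $b_{vu}\in\F_q$. The vertex $v$ owns variables
$z_v,a_{v,1},\dots,a_{v,m_v}$ with values in $\F_q$. An edge $v\to u$ in the
$i$-th group of $v$ contributes the equation
\begin{equation}\label{eq:edge}
 z_u-b_{vu}z_v-a_{v,i}=0 .
\end{equation}
Define
\[
 x_v\coloneqq\1[\,z_v=0\text{ and }a_{v,i}\ne0\text{ for all }i\,].
\]
If \eqref{eq:edge} holds, then $x_ux_v=0$, because $z_u=z_v=0$ forces $a_{v,i}=0$.

We first show that short combinations of the equations cannot cancel much.
Consider a linear combination of the left-hand sides of \eqref{eq:edge}. Let
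$F\neq\emptyset$ be the set of edges with nonzero coefficients, and suppose that
$F$ touches $k\le s$ vertices. The \emph{support} of a linear form is the set of
vertices that own a variable appearing in it. Let $Z$ be the support of our
combination, and let $v\notin Z$ be touched by $F$.

Each $a_{v,i}$ cancels, so no group of $v$ contains exactly one edge of $F$. If
$v$ met $F$ in just two outgoing edges, they would lie in one group and have
opposite coefficients. Their slopes differ, so $z_v$ would not cancel. Nor can
$z_v$ cancel if $v$ meets $F$ in a single incoming edge. Hence $v$ meets either
at least three edges of $F$, or exactly two, both incoming. Let each edge of $F$
give $2/5$ to its tail and $3/5$ to its head. Every such $v$ receives at least
$6/5$, so
\[
 \tfrac65(k-|Z|)\le|F|\le(\tfrac65-\eta)(k-1).
\]
Since $k\ge2$, it follows that
\begin{equation}\label{eq:expansion}
 |Z|\ge2\qquad\text{and}\qquad k\le\frac{6|Z|}{5\eta}.
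\end{equation}

The rest is the construction of Grigoriev and Schoenebeck
\cite{grigoriev,schoenebeck}. Let $R$ be the set of linear forms, including $0$,
that are combinations of equations whose edges touch at most $s/2$ vertices. By
\eqref{eq:expansion}, a form in $R$ with support of size at most $2\ell$ needs at
most $s/4$ vertices. Therefore the sum of two such forms lies in $R$.

For a linear form $\alpha$ in all the variables, let
$\omega_\alpha=\exp(2\pi i\alpha/q)$. Define a linear functional $\mathcal L$ on
functions of the variables by $\mathcal L(\omega_\alpha)=\1[\alpha\in R]$, and put
\[
 y(S)\coloneqq\mathcal L\Big(\prod_{v\in S}x_v\Big).
\]
If $|S|\le2\ell$, the forms in $R$ supported in $S$ make up a subspace $R_S$.
Thus $y(S)$ is the probability that $x_v=1$ for all $v\in S$, at a uniformly
random common zero of $R_S$. In particular $y\ge0$ and $y(\emptyset)=1$. If $S$
contains an edge, then $R_S$ contains its equation and $y(S)=0$.

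On forms with support of size at most $\ell$, the relation $\alpha-\alpha'\in R$
is an equivalence. Let $P=\sum_{|I|\le\ell}c_I\prod_{v\in I}x_v$ with real $c_I$.
Only such forms occur in the expansion $P=\sum_\alpha P_\alpha\omega_\alpha$, so
\[
 \sum_{I,J}c_Ic_J\,y(I\cup J)=\mathcal L(P\overline P)
 =\sum_{\text{classes }Q}\Big|\sum_{\alpha\in Q}P_\alpha\Big|^2\ge0 .
\]
Hence $y$ satisfies \eqref{eq:sos}.

Finally, $R_{\{v\}}=\{0\}$ by \eqref{eq:expansion}, so
$y(\{v\})=q^{-1}(1-1/q)^{m_v}$. At least $M/2$ vertices have out-degree at most
$2D\le q^2$. For these, $m_v\le q$ and $y(\{v\})\ge1/(4q)$. The value of $y$ is
at least $M/(8q)\ge M/(23\sqrt D)$.
\end{proof}

\subsection{The LP hierarchy}

Let $q$ be a power of two. The kernel of $\log_2q$ random parity checks contains
a given tuple $X$ with probability $q^{-\rk X}$. We multiply this probability by
one factor for each word in the span of $X$.

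\begin{proposition}\label{prop:lp}
Let $C\subset\cube n$ be linear, and let $h:C\to[-1,1]$ satisfy $h(0)=0$ and
$\bias(h)\le\beta$. Suppose that any $m\le10\ell$ distinct words of $\supp h$
have rank at least $4m/5$. Let $q$ be a power of two such that
\[
 2^{12\ell+4}(\beta+8\ell)^{3/2}\le q\le2^{-2\ell-1}|C| .
\]
Define
\[
 f(X)\coloneqq q^{-\rk X}\prod_{x\in\Span X}(1-h(x))\qquad(X\in C^\ell),
\]
and $f=0$ outside $C^\ell$. Then all partial Fourier transforms of $f$ are
non-negative, and $\sum_Xf(X)\ge\frac14(|C|/q)^\ell$.
\end{proposition}

We use two facts about a vector space $V$ over $\F_2$. For $a\in\cube t$ and
$u\in V^t$, write $a\cdot u=\sum_ia_iu_i$. If $a_1,\dots,a_m$ span $\cube t$,
then for all $g_1,\dots,g_m:V\to\R$ and every character $\chi$ of $V^t$,
\begin{equation}\label{eq:multilinear}
 \Big|\sum_{u\in V^t}\chi(u)\prod_{i=1}^mg_i(a_i\cdot u)\Big|\le\prod_{i=1}^m\bias(g_i).
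\end{equation}
To see this, choose a basis among the $a_i$. By Fourier inversion, each remaining
$g_i$ is an average of characters with coefficients bounded by $\bias(g_i)$.
After this substitution the sum over $u$ factors along the basis.

Next, let $j\le\ell$, let $q=2^r$, and put $K=|V|/q$. For functionals
$\psi=(\psi_1,\dots,\psi_j)$ on $V$, let
\[
 \Phi\coloneqq\sum_{Y\in V^j}q^{-\rk Y}\chi_\psi(Y),\qquad
 \chi_\psi(Y)=\prod_i\chi_{\psi_i}(Y_i).
\]
Let $N_\psi\subset\cube j$ be the space of linear dependencies among the
$\psi_i$, and let $\nu=\dim N_\psi$. A random $r\times j$ binary matrix $L$
satisfies $LY=0$ with probability $q^{-\rk Y}$. Summing over $Y$ first gives
\[
 \Phi=\sum_{N\subset N_\psi}\Pr[\ker L=N]\,|V|^{\dim N},
\]
where $N$ ranges over subspaces. So $\Phi$ depends on $\psi$ only through $\nu$.
The probability is at most $q^{-\dim N}$, and at least half of that if
$q\ge2^{\ell+1}$. There are at most $2^{i\ell}$ subspaces of codimension $i$ in
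$N_\psi$. Therefore
\begin{equation}\label{eq:Phi}
 0\le\Phi\le2K^\nu\ \text{ if }K\ge2^{\ell+1},\qquad
 \Phi\ge K^\nu/2\ \text{ if }q\ge2^{\ell+1}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
Clearly $f\ge0$. Fix $j\ge1$ and $X\in C^{\ell-j}$. Put $U=\Span X$, $V=C/U$ and
$W=\supp h$, and write $\bar x$ for the image of $x$ in $V$. Note that
$K=|V|/q\ge2^{\ell+1}$. For $Y\in C^j$, the value $f(X,Y)$ depends only on the
image of $Y$ in $V^j$. So a partial Fourier transform at $X$ is either zero, or
$|U|^jf(X,0)$ times a sum of the form
\begin{equation}\label{eq:Sigma}
 \Sigma\coloneqq\sum_{Y\in V^j}q^{-\rk Y}\chi_\psi(Y)
 \prod_{x\in W\setminus U:\ \bar x\in\Span Y}(1-h(x)).
\end{equation}
We prove that $\Sigma\ge\Phi/2$. By \eqref{eq:Phi} this gives both claims, the
second on taking $j=\ell$ and $\psi=0$.

\emph{Step 1: exceptional words.}
By the rank assumption, a subspace of dimension $t\le7\ell$ contains at most
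$5t/4$ words of $W$. Start with $U'=U$. Whenever $U'$ can be enlarged by
$t\le\ell$ dimensions so as to gain more than $3t/2$ words of $W$, do so. The
total enlargement $t_0$ stays below $5\ell$. Otherwise, at the first moment when
$t_0\ge5\ell$, the space $U'$ would have dimension at most $t_0+\ell\le7\ell$ and
contain more than $3t_0/2\ge5(t_0+\ell)/4$ words.

Thus the final $U'$ contains at most $8\ell$ words of $W$. Call these
\emph{exceptional}, and the other words of $W$ \emph{regular}. A subspace of $V$
of dimension $t\le\ell$ contains the images of at most $3t/2$ regular words. In
particular these images are distinct. Define $g(\bar x)=h(x)$ for regular $x$,
and $g=0$ elsewhere on $V$. Then $\bias(g)\le\beta+8\ell$.

\emph{Step 2: prescribing part of the span.}
For a linearly independent tuple $u\in V^t$, $t\le j$, let $\Phi(u)$ be the part
of the sum $\Phi$ in which $\Span Y$ contains $u$. For such $Y$ there are
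$2^{t(j-\rk Y)}$ binary $t\times j$ matrices $P$ with $PY=u$, all of rank $t$.
Hence
\[
 \Phi(u)=2^{-tj}\sum_{P}\ \sum_{Y:\,PY=u}(q/2^t)^{-\rk Y}\chi_\psi(Y).
\]
Complete each $P$ to an invertible matrix and use it to change variables. Then
$Y$ becomes $(u,Y')$ and $\psi$ becomes $(\psi_P',\psi_P'')$. The rank of $Y$ is
$t$ plus the rank of $Y'$ modulo $\Span u$. Summing over $Y'$, we get
\[
 \Phi(u)=q^{-t}\sum_P\chi_{\psi_P'}(u)\,\1[\psi_P''\text{ vanishes on }\Span u]\,\Phi_P .
\]
Here $\Phi_P$ is the sum $\Phi$ for the space $V/\Span u$, the parameter $q/2^t$
and the functionals $\psi_P''$. It has the same $K$ and no larger $\nu$, and it
does not depend on $u$. So $0\le\Phi_P\le4\Phi$ by \eqref{eq:Phi}. The indicator
is that of a subspace of $V^t$, and hence is an average of characters.

By M\"obius inversion over the subspaces $N\subset\cube t$,
\[
 \1[u\text{ is independent}]=\sum_N(-1)^{\dim N}2^{\binom{\dim N}2}\,
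 \1[a\cdot u=0\text{ for all }a\in N].
\]
The absolute values of the coefficients sum to $\prod_{i<t}(1+2^i)\le2^{t\ell}$.
There are at most $2^{t\ell}$ matrices $P$. Consequently $\Phi(u)$, extended by
zero to dependent tuples, is a combination of characters of $V^t$ whose
coefficients have total absolute value at most
\begin{equation}\label{eq:weight}
 4\Phi\,q^{-t}2^{2t\ell}.
\end{equation}

\emph{Step 3: expansion.}
Expand the product in \eqref{eq:Sigma} over subsets $A\subset W\setminus U$. The
empty set contributes $\Phi$. Any other contributing $A$ has an image in $V$ of
some rank $1\le t\le j$. Describe $A$ by an ordered basis $u$ of the span of this
image, together with a \emph{pattern}. The pattern lists the exceptional words
$z\in A$ with the coordinate vectors $a_z\in\cube t\setminus\{0\}$ of their
images. It also lists the set $S$ of coordinate vectors of the images of the
regular words of $A$. These vectors together span $\cube t$, and $|S|\le3t/2$.

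There are at most $2^{8\ell t}2^{2t^2}\le2^{10t\ell}$ patterns, and each $A$ of
rank $t$ has exactly $|GL_t(\F_2)|$ descriptions. The descriptions with a given
pattern contribute, up to sign,
\[
 \sum_{u\in V^t}\Phi(u)\prod_zh(z)\1[a_z\cdot u=\bar z]\prod_{a\in S}g(a\cdot u).
\]
The indicator of a point has bias $1$. So \eqref{eq:multilinear} and
\eqref{eq:weight} give
\[
 |\Sigma-\Phi|\le4\Phi\sum_{t\ge1}\Big(\frac{2^{12\ell}(\beta+8\ell)^{3/2}}q\Big)^t
 \le\frac4{15}\Phi . \qedhere
\]
\end{proof}

\section{The Proofs}

It remains to find inside the cube the objects that the two recipes require. Both
proofs use a count of walks with three steps.

\begin{proposition}\label{prop:walks}
Let $\delta\in(0,1/2)$ and $x\in\cube n$. At most $2^{n(2H(\delta)-T(\delta))}$
ordered triples of words of weight at most $\delta n$ have sum $x$.
\end{proposition}

\begin{proof}
If $f,g$ are coordinatewise non-increasing, then so is $f*g$. Indeed, for $x_i=0$
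the difference $(f*g)(x)-(f*g)(x+e_i)$ equals
\[
 2^{-n}\sum_{y:\,y_i=0}\big(f(y)-f(y+e_i)\big)\big(g(x+y)-g(x+y+e_i)\big)\ge0 .
\]
So the count is largest at $x=0$. In a triple with sum zero, each nonzero column
is one of three patterns of weight two. There are at most $3\delta n/2<3n/4$ such
columns. The entropy bound for a quaternary Hamming ball gives at most
$2^{nH(3\delta/2)}3^{3\delta n/2}$ triples.
\end{proof}

\subsection{General codes}

Let $w:\cube n\to[0,1]$ have mean $p>0$, and suppose that $w*w*w\le\tau p^2$
everywhere. Form a random graph $G(M,w)$ as follows. Pick $M$ independent uniform
points $\xi_1,\dots,\xi_M$ of the cube, and join each pair $i\ne j$ independently
with probability $w(\xi_i+\xi_j)$.

\begin{proposition}\label{prop:sample}
Fix $\varepsilon>0$, and put $D=Mp$. Suppose that $M\to\infty$, $D\ge1$ and
$\ell D^{5+\varepsilon}\tau\to0$. Then, with probability $1-o(1)$,
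\[
 \SOS_\ell(G(M,w))\ge\frac M{24\sqrt D}.
\]
\end{proposition}

\begin{proof}
Put $\gamma=1/(5+\varepsilon)$, $\eta=1/5-\gamma$ and $s=10\ell/\eta$. Call a
graph with $1\le k\le s$ vertices \emph{bad} if it has more than
$(1+\gamma)(k-1)$ edges, and no proper nonempty subgraph has the corresponding
property. A bad graph is connected. Its cycle rank $r$ (edges minus vertices plus
components) exceeds $\gamma(k-1)$. It has at most $(1+\gamma)(k-1)+1$ edges, so
all its nonempty subgraphs, itself included, have fewer than $6/5$ edges per
vertex.

Let $F$ be a graph on a subset of $[M]$ with this last property. Suppose that it
has $m$ edges and cycle rank $r$. We claim that
\begin{equation}\label{eq:present}
 \Pr[F\subset G(M,w)]\le p^{m-r}\tau^r .
\end{equation}
Use induction on $m$, discarding isolated vertices. A bridge contributes exactly
a factor $p$, as one sees by translating the points on one side of it by a
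uniform vector. If there is no bridge, all degrees are at least two, and two
vertices of degree two must be adjacent. Otherwise each edge could give $3/5$ to
an end of degree two and $2/5$ to any other end, and every vertex would receive
at least $6/5$. Fix all points except those of these two adjacent vertices. The
three edges that meet them are present with probability at most
$\max(w*w*w)\le\tau p^2$, and deleting them lowers $r$ by one. This proves
\eqref{eq:present}.

A connected graph consists of a spanning tree and $r$ more edges. So the expected
number of bad subgraphs with parameters $k,r$ through a given vertex is at most
\[
 \binom{M-1}{k-1}k^{k-2}\Big(\frac{ek^2}{2r}\Big)^rp^{k-1}\tau^r
 \le(eD)^{k-1}\Big(\frac{es\tau}\gamma\Big)^r\le\zeta^r,
\]
where $\zeta=(eD)^{1/\gamma}es\tau/\gamma=o(1)$. We used $k-1<r/\gamma$, and hence
$k\le2r/\gamma$. Summing over $k$ and $r$ gives at most
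$\sum_{r\ge1}(r/\gamma)\zeta^r=o(1)$.

With probability $1-o(1)$, therefore, only $o(M)$ vertices lie in bad subgraphs.
Deleting them leaves an $(\eta,s)$-sparse graph. The edges of $G(M,w)$ are
pairwise independent, so with probability $1-o(1)$ there are at most
$(1/2+o(1))DM$ of them. Apply Proposition~\ref{prop:sparse} and
\eqref{eq:monotone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Take $w=\1_B$, so that $p=2^{-n(1-H(\delta))-o(n)}$. By
Proposition~\ref{prop:walks} we may take $\tau=2^{-nT(\delta)+o(n)}$. Choose $M$
so that
\[
 D=Mp=(1+o(1))\,2^{n(T(\delta)-\lambda)/(5+2\varepsilon)} .
\]
Then $\ell D^{5+\varepsilon}\tau\to0$. The map $i\mapsto\xi_i$ sends non-adjacent
vertices to words at distance at least $d$. By Proposition~\ref{prop:sample} and
\eqref{eq:monotone}, $\SOS_\ell(n,d)\ge\sqrt D/(24p)$ for large $n$. Let
$\varepsilon\to0$.
\end{proof}

For constant $w$ we have $\tau=p$, and Proposition~\ref{prop:sample} becomes a
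statement about Erd\H os--R\'enyi graphs.

\begin{corollary}\label{cor:random}
Fix $\varepsilon>0$. If $D\ge1$ and $\ell D^{6+\varepsilon}=o(M)$, then with
probability $1-o(1)$ the random graph $G(M,D/M)$ has
$\SOS_\ell\ge M/(24\sqrt D)$.
\end{corollary}

\subsection{Linear codes}

The indicator of $B$ has large bias, so it cannot serve as $h$ in
Proposition~\ref{prop:lp}. We correct it on the levels of the cube just outside
$B$. Fix $\delta_1\in(\delta,1/2)$.

\begin{proposition}\label{prop:h}
There is $b=b(\delta)$ such that, for every small enough $c>0$ and all large $n$,
some $h:\cube n\to[-1,1]$ satisfies the following. It equals $1$ on
$B\setminus\{0\}$, it vanishes at $0$ and on words of weight above
$(\delta+bc)n$, and
\[
 \sum_xh(x)^2\le2|B|,\qquad\bias(h)\le2^{1-cn}|B| .
\]
\end{proposition}

\begin{proof}
Let $\theta=\delta_1/(1-\delta_1)<1$, so that
$\binom n{m-1}\le\theta\binom nm$ for $m\le\delta_1n$. Choose an integer $k\ge1$
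with $2e(k+1)\theta^k\le1$. Put $r=\lceil cn\rceil$, $\Delta=kr$ and
$L=(2e(k+1))^r$. Then $\theta^{2\Delta}\le L^{-2}$. Consider
\[
 R(z)\coloneqq(1-z)^r\sum_{i<\Delta}\binom{r+i-1}iz^i=\sum_iR_iz^i .
\]
The second factor is a truncation of the series $(1-z)^{-r}$. So $R_0=1$, and the
other nonzero $R_i$ have $\Delta\le i<\Delta+r$. The coefficients of the second
factor sum to $\binom{\Delta+r-1}r\le(e(k+1))^r$, whence $\sum_i|R_i|\le L$.

Let $\sigma_m$ be the uniform probability distribution on level $m$, and define
\[
 h\coloneqq\1[0<|x|<d-2\Delta]+\sum_{m=d-2\Delta}^{d-1}\binom nm\sum_iR_i\,\sigma_{m+2i}.
\]
For small $c$, all levels in the double sum lie between $\delta n/2$ and
$\delta_1n$. The first term and the terms with $i=0$ add up to
$\1_{B\setminus\{0\}}$. The rest is supported on levels $d,\dots,d+2\Delta+2r$.
It has $\ell_1$-norm at most $L|B|$, and it is bounded pointwise by
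$L\theta^{2\Delta}\le1/L$. This proves all the claims, with $b=2k+3$, except the
one on the bias.

The first term of $h$ has $\ell_1$-norm at most $\theta^{2\Delta}|B|\le2^{-r}|B|$.
Fix $\psi$ and put $\kappa(m)=\sum_x\sigma_m(x)\chi_\psi(x)$. It suffices to show
that for $d-2\Delta\le m<d$,
\begin{equation}\label{eq:differences}
 \Big|\sum_iR_i\,\kappa(m+2i)\Big|\le2^{-r}.
\end{equation}
We have $\kappa(m)=\E[Z_1\cdots Z_m]$, where $Z$ is a random sequence of $n$
signs, exactly $|\psi|$ of them negative. Let $\alpha\le1/2$ be the proportion of
the rarer sign, and let $\alpha_0=1/(8e(k+1))$.

Suppose that $\alpha\le\alpha_0$. By exchangeability,
\[
 \sum_{i=0}^r(-1)^i\binom ri\kappa(m'+2i)
 =\E\Big[Z_1\cdots Z_{m'}\prod_{i=1}^r(1-Z_{m'+2i-1}Z_{m'+2i})\Big].
\]
The product vanishes unless each of the $r$ pairs contains the rarer sign, which
has probability at most $(2\alpha)^r$. So the expectation is at most
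$(4\alpha)^r$ in absolute value. By the factorization of $R$, the left side of
\eqref{eq:differences} is at most $(4\alpha\, e(k+1))^r\le2^{-r}$.

Suppose that $\alpha>\alpha_0$, and let $\delta n/2\le m'\le n/2$. Pair $Z_i$
with $Z_{m'+i}$ for $i\le m'$. Swapping the first unequal pair reverses the sign
of $Z_1\cdots Z_{m'}$. So $|\kappa(m')|$ is at most the probability that all
pairs are equal. View $Z$ as independent signs conditioned on their most likely
sum. This gives
\[
 |\kappa(m')|\le(n+1)\big(1-2\alpha(1-\alpha)\big)^{m'}
 \le(n+1)(1-\alpha_0)^{\delta n/2}.
\]
For small $c$ this is below $2^{-r}/L$, and \eqref{eq:differences} follows again.
\end{proof}

The rank condition rests on the next estimate. For a linear code
$\mathcal D\subset\cube m$ and $S\subset[m]$, let $\mathcal D_S$ be the subcode
supported in $S$.

\begin{proposition}\label{prop:enumerator}
Let $\eta,\rho\in(0,1)$ and $p=\log_2(1+\rho)$. If $\dim\mathcal D_S\le\eta|S|$
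for all $S$, then
\[
 \log_2\sum_{y\in\mathcal D}\rho^{|y|}\le p^{1/\eta}\dim\mathcal D .
\]
\end{proposition}

\begin{proof}
Let $N(t)=\E\dim\mathcal D_S$, where $S$ contains each coordinate independently
with probability $t$. An inequality of Samorodnitsky \cite{sam20} bounds the left
side by $N(p)$. For completeness, here is a proof.

For a subspace $W$, put $Z_i(W)=\sum_{y\in W}\rho^{y_{i+1}+\dots+y_m}$ and
$W'=\{y\in W:y_i=0\}$. The summand has non-negative Fourier coefficients, so
$1\le Z_i(W)/Z_i(W')\le2$. By concavity, $1-\rho+\rho t\le t^p$ on $[1,2]$. Hence
\[
 Z_{i-1}(W)=(1-\rho)Z_i(W')+\rho Z_i(W)\le Z_i(W')^{1-p}Z_i(W)^p .
\]
Iterating this until $Z_m(W)=|W|$ gives the bound $N(p)$.

Now $tN'(t)$ is the expected number of $i\in S$ whose removal lowers
$\dim\mathcal D_S$. These $i$ form the support of $\mathcal D_S$, so the
hypothesis gives $tN'(t)\ge N(t)/\eta$. Thus $N(t)/t^{1/\eta}$ is non-decreasing,
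and $N(p)\le p^{1/\eta}N(1)$.
\end{proof}

\begin{proposition}\label{prop:code}
Let $c>0$ be small enough, let $n$ be large, and let $h$ be as in
Proposition~\ref{prop:h}. There is a linear code $C$ with
$|C|\ge2^{cn-1}2^n/|B|$ such that $\bias(h|_C)\le n2^{cn/2}$, and any $m\le cn$
distinct words of $C\cap\supp h$ have rank at least $4m/5$.
\end{proposition}

\begin{proof}
Choose the integer $a$ with $2^{cn-1}<2^{-a}|B|\le2^{cn}$. Let $C$ be the kernel
of independent uniform parity checks $y_1,\dots,y_a$. It has the required size.

\emph{The bias.} Put
\[
 F_0(\psi)=2^{-a}\sum_xh(x)\chi_\psi(x),\qquad
 F_i(\psi)=F_{i-1}(\psi)+F_{i-1}(\psi+y_i).
\]
Then $F_a(\psi)=\sum_{x\in C}h(x)\chi_\psi(x)$. Each $F_i$ has mean zero because
$h(0)=0$. Also $|F_0|\le2$, and $\E_\psi F_0^2\le2^{1-a+cn}$ by Parseval's
identity.

For $t=\pm2^{-cn/2}$, let $\Lambda_i=\ln\E_\psi e^{tF_i(\psi)}\ge0$. Since
$e^z\le1+z+z^2$ on $[-1,1]$, we have $\Lambda_0\le2^{1-a}$. The points $\psi$ and
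$\psi+y_i$ are independent, so Jensen's inequality gives
$\E\Lambda_i\le2\E\Lambda_{i-1}$. Thus $\E\Lambda_a\le2$. With probability at
least $1/2$ we have $\Lambda_a\le8$ for both signs of $t$. In that case
$|F_a|\le(n\ln2+8)2^{cn/2}\le n2^{cn/2}$ everywhere.

\emph{The rank.} We show that the last condition fails with probability $o(1)$.
Put $\mu=(1-H(\delta_1))/2$, and choose $0<\eta\le1/5$ with
$(\log_2(2-2\delta))^{1/\eta}\le\mu$. These constants do not depend on $c$. Let
$\delta'=\delta+bc\le\delta_1$, and call a nonzero word \emph{light} if its
weight is at most $\delta'n$. Put $D=2^{nH(\delta')-a}$, so that
$1\le D\le2^{O(c)n}$.

The \emph{nullity} of a set of words is its size minus its rank. If the condition
fails, then $C$ contains a minimal set $A$ of at most $cn$ light words whose
nullity exceeds $\eta|A|$.

Suppose that $A$ has nullity one. By minimality its words sum to zero, and its
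size $m$ satisfies $3\le m<1/\eta$. Choose $m-3$ words freely and apply
Proposition~\ref{prop:walks} to the last three. The expected number of such sets
in $C$ is at most $D^{m-1}2^{-nT(\delta')}$, which is $o(1)$ for small $c$.

Otherwise, remove one word from $A$. The remaining $m$ words have nullity
$r\ge\eta m/2$. By minimality, their space of dependencies
$\mathcal D\subset\cube m$ satisfies the hypothesis of
Proposition~\ref{prop:enumerator}. Fix $\mathcal D$. We count the $m\times n$
matrices with light rows and with all columns in $\mathcal D^\perp$. If the
entries are independent Bernoulli$(\delta')$ variables, each such matrix has
probability at least $2^{-nmH(\delta')}$. A column lies in $\mathcal D^\perp$
with probability
\[
 2^{-r}\sum_{y\in\mathcal D}(1-2\delta')^{|y|}\le2^{-r(1-\mu)} .
\]
So there are at most $2^{nmH(\delta')-nr(1-\mu)}$ such matrices. The rows of one
of rank $m-r$ all lie in $C$ with probability $2^{-a(m-r)}$. The expected number
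of tuples of light words in $C$ with dependency space $\mathcal D$ is therefore
at most
\[
 D^{m-r}2^{nr(H(\delta')-1+\mu)}\le\big(D^{2/\eta}2^{-\mu n}\big)^r .
\]
For each $r\ge1$ there are at most $n2^{cnr}$ choices of $(m,\mathcal D)$. For
small $c$ the total is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Take $c$, $h$ and $C$ from Proposition~\ref{prop:code}, and let
$c_\delta=c/100$. Apply Proposition~\ref{prop:lp} to $h|_C$, with
$\beta=n2^{cn/2}$ and the least power of two $q$ that meets the lower bound
there. For $\ell\le c_\delta n$ we have $q\le2^{0.87cn+o(n)}$, so
\[
 |C|/q\ge2^{n(1-H(\delta)+0.13c)-o(n)} .
\]
In particular the required upper bound on $q$ holds. The resulting $f$ depends
only on the span of its argument, and $f(0)=1$. It vanishes if that span contains
a nonzero word of $B$, since such a word either lies outside $C$ or has $h=1$. So
$f$ is feasible, and $\LP_\ell(n,d)\ge|C|/(4q)$.
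\end{proof}

\section{Related Work}

Samorodnitsky \cite{sam01} showed that Delsarte's LP cannot reach the GV bound,
and Navon and Samorodnitsky \cite{navon} sharpened this. The bounds of
\cite{mrrw} were improved in 2026, see \cite{ag,barg}, and Salmon \cite{salmon}
determined the exact exponent of the LP. His result, and the limitations just
cited, concern Delsarte's program alone. Semidefinite bounds from triples and
quadruples of words \cite{schrijver,gms} improve on it at small lengths. For the
LP hierarchies, Coregliano, Jeronimo, Jones, Linial and Loyfer \cite{cjjll} used
the walk counting of \cite{elementary} to build dual solutions for balanced codes
at constant levels. These match the first LP bound to leading order as
$\delta\to1/2$. Theorem~\ref{thm:lp} bounds the hierarchy for codes of distance
$d$ from the other side.

Jiang and Vardy \cite{jv} used the scarcity of triangles, which $T(\delta)$
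measures, to improve the GV bound by a factor of order $n$.
Theorem~\ref{thm:sos} shows that for sum-of-squares the same feature is worth an
exponential factor.

The passage from expanding linear systems to sum-of-squares solutions is due to
Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}. It was extended to
other fields in \cite{tulsiani}, and to pairwise uniform constraints in
\cite{kmow}. What Proposition~\ref{prop:sparse} adds is the system
\eqref{eq:edge}, which encodes a large independent set of an arbitrary locally
sparse graph. Peeling paths off sparse subgraphs, as in \eqref{eq:present}, is
familiar from \cite{ablt}. Sum-of-squares lower bounds for independent sets in
sparse random graphs were proved in \cite{jprtx,kpx} by a spectral analysis of
graph matrices. Those bounds lose a factor polynomial in the level.
Corollary~\ref{cor:random} has no such loss, but it covers only
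$D\le M^{1/6-\varepsilon}$, whereas \cite{jprtx} treats denser graphs too. The
potential $\Lambda_i$ in Proposition~\ref{prop:code} adapts an argument from list
decoding \cite{ghsz}.

As $\delta\to1/2$, the first LP bound exceeds the GV rate by a factor of order
$\log(1/(1-2\delta))$. At subexponential levels, Theorem~\ref{thm:sos} accounts
for a factor $11/10-o(1)$. We leave open whether the whole logarithmic factor
survives at those levels.

\end{document}
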